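# Regularized $P$-greedy points leave holes at the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized $P$-greedy algorithm of Santin, Wittwar and Haasdonk selects points for kernel interpolation with a regularization parameter $\lambda>0$. For kernels of Sobolev smoothness $\tau$ in dimension $d$, they bound the uniform error by a multiple of $n^{-\tau/d+1/2}+\sqrt\lambda$. We determine how far this bound can be improved for Matérn kernels of integer order $\tau\ge d/2+1$, on bounded Lipschitz domains whose boundary has a smooth piece. Uniformly in $n$ and in bounded $\lambda$, the points selected from the whole domain have fill distance of exact order $n^{-1/d}+(\lambda/n)^{1/(2\tau)}$, because the algorithm leaves holes next to the boundary. Every fixed $\lambda>0$ thus destroys the optimal fill distance that is known for $\lambda=0$. The term $\sqrt\lambda$ can be replaced by $(\lambda/n)^{1/2-d/(4\tau)}$, and no reconstruction from these points has a smaller order of worst-case error, even with exact data. For the Gaussian kernel on an interval, we prove that the fill distance is at least of order $\log^{-2}(2+n/\lambda)$.

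## 1 Regularized interpolation and greedy points

We want to recover a function on $\Omega\subset\mathbb R^d$ from its values at points $X_n:=\{x_1,\dots,x_n\}$. We ask how much information these values carry when the points come from the regularized $P$-greedy algorithm of Santin, Wittwar and Haasdonk [9]. Background on kernels can be found in [14].

Throughout, $\Omega$ is the closure of a bounded Lipschitz domain and $K$ is a continuous, strictly positive definite kernel on $\mathbb R^d$. Its native space on $\mathbb R^d$ is $\mathcal H$, with norm $\|\cdot\|$. Using the native space on $\Omega$ instead would not change any worst-case error.

The regularized interpolant of $f$ minimizes $\sum_{i\le n}(f(x_i)-s(x_i))^2+\lambda\|s\|^2$ over $s\in\mathcal H$. Three power functions are considered in [9]. The first two, $P_n$ and $P_n^\lambda$, are the pointwise worst-case errors of exact and of regularized interpolation on the unit ball of $\mathcal H$. The third, $Q_n^\lambda$, belongs to the kernel obtained by adding $\lambda$ to the diagonal of $K$.

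It is convenient to describe them by measures. For $\mu=\sum_i m_i\delta_{x_i}$ with finitely many weights $m_i>0$, the norm $\|f\|_\mu^2:=\|f\|^2+\int f^2d\mu$ has the reproducing kernel
$$G_\mu(x,y)=K(x,y)-k_x^T\big(A+\operatorname{diag}(1/m_i)\big)^{-1}k_y,\tag{1}$$
where $A:=[K(x_i,x_j)]_{ij}$ and $k_x:=[K(x,x_i)]_i$. For $\mu_n:=\lambda^{-1}\sum_{i\le n}\delta_{x_i}$ we write $\|\cdot\|_n$ and $G_n$, and we set $V_n(x):=G_n(x,x)$. The formulas of [9, Section 3] give
$$P_n\le P_n^\lambda\le\sqrt{V_n}\ \text{ on }\Omega,\qquad (Q_n^\lambda)^2=\lambda+V_n\ \text{ on }\Omega\setminus X_n.\tag{2}$$

The algorithm of [9] maximizes $Q_j^\lambda$ at each step. Accordingly, we call $(x_j)_{j\ge1}\subset\Omega$ a *greedy sequence* if
$$V_j(x_{j+1})=g_j:=\max_{x\in\Omega}V_j(x),\qquad j\ge0.$$
Ties are broken arbitrarily. Points may be repeated, so that a maximizer always exists, and the inequalities in (2) remain valid in this case. Since $\Omega\setminus X_j$ is dense in $\Omega$, every run of the algorithm of [9] on $\Omega$ follows this rule. Finite candidate sets are treated in Remark 12.

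The numbers $g_j$ are non-increasing, and
$$f(x)^2\le g_j\|f\|_j^2,\qquad x\in\Omega,\ f\in\mathcal H,\tag{3}$$
with equality for $f=G_j(\cdot,x_{j+1})$ and $x=x_{j+1}$.

Unless the Gaussian kernel is named, we work under the following hypotheses.

**Assumption M.** The kernel is the Matérn kernel $K(x,y)=\Phi(x-y)$,
$$\Phi(x):=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\omega\cdot x}(1+|\omega|^2)^{-\tau}d\omega,\qquad\tau\in\mathbb N,\quad\nu:=\tau-d/2\ge1.$$
If $d\ge2$, then $\partial\Omega$ is $C^\infty$ near at least one point. Finally, $0<\lambda\le\lambda_0$ for an arbitrary fixed $\lambda_0$.

This covers balls and convex polytopes. Other shape parameters and amplitudes reduce to this case by rescaling $\Omega$ and $\lambda$. We have $\mathcal H=H^\tau(\mathbb R^d)$ and $\|f\|^2=\sum_{|\alpha|\le\tau}c_\alpha\|D^\alpha f\|_{L_2}^2$ with $c_\alpha>0$. Constants $c,C>0$, and those implied by $\asymp$, depend only on $\Omega$, the kernel and $\lambda_0$. Any other dependence is shown by a subscript.

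For $\lambda=0$ the $P$-greedy algorithm [2] has the optimal rate $n^{-\nu/d}$ [8]. Moreover, the fill distance $h_n:=\max_{x\in\Omega}\min_{i\le n}|x-x_i|$ of its points has the optimal order $n^{-1/d}$ [15]. For $\lambda>0$, the main result of [9] for finitely smooth kernels gives
$$\|P_n^\lambda\|_{L_\infty(\Omega)}\le C\big(n^{-\nu/d}+\sqrt\lambda\big).\tag{4}$$
One may hope that the dependence on $\lambda$ comes only from the regularized linear system, so that a better reconstruction from the same points would remove it. The purpose of this paper is to show that this is impossible. Under Assumption M we prove
$$h_n\asymp r_n:=n^{-1/d}+(\lambda/n)^{1/(2\tau)},\qquad\|P_n\|_{L_\infty(\Omega)}\asymp\|P_n^\lambda\|_{L_\infty(\Omega)}\asymp r_n^\nu.$$

The same selection rule is known for Gaussian processes as maximum variance reduction. There the upper bound $g_n\le Cr_n^{2\nu}$ is available up to logarithmic factors [13, 4]. For quasi-uniform points it is available without them [5, Theorem 1]. It has also been observed that variance-based rules favor the boundary [6, 1]. The main new point here is the lower bound on $h_n$. We know of no earlier one for $\lambda>0$ beyond $h_n\ge cn^{-1/d}$, which holds for all point sets.

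In Section 2 we count the greedy points locally and find the order of $g_n$. In Section 3 we use total positivity to study the slope of $V_j$ at the boundary, which produces a hole when $d=1$. In higher dimension this argument needs points that are almost invariant under translations along the boundary. In Section 4 we show that the greedy rule enforces this invariance, and we derive the rates.

## 2 Local density of the points and error estimation

We measure the progress of a greedy sequence by the length $\rho_j:=g_j^{1/(2\nu)}$. We have $\rho_j\le1$, since $g_0=\Phi(0)=(4\pi)^{-d/2}\Gamma(\nu)/\Gamma(\tau)<1$.

Three standard facts will be used. First, by the cone condition, $B(x,r)\cap\operatorname{int}\Omega$ contains a ball of radius $cr$ whenever $x\in\Omega$ and $0<r\le1$. Second, if a ball $B$ of radius $R$ contains a ball $B'$ of radius $r$, the Bramble–Hilbert lemma gives
$$\|F\|_{H^\tau(B)}\le C_{R,r}\big(|F|_{H^\tau(B)}+\|F\|_{L_2(B')}\big),\tag{5}$$
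where $|\cdot|_{H^\tau}$ is the seminorm of order $\tau$. Third, fix $\psi_0\in C_c^\infty(B(0,1))$ with $0\le\psi_0\le1$ and $\psi_0=1$ on $B(0,1/2)$. We call a translate $\psi$ of $\psi_0(\cdot/r)$ a *bump* of radius $r$. If $r\le\operatorname{diam}\Omega$, then $\|\psi\|^2\le Cr^{-2\nu}$.

**Proposition 1.** *Let $\|f\|_j\le1$ and $x\in\Omega$. On the closed unit ball, $F(y):=\rho_j^{-\nu}f(x+\rho_jy)$ has $C^{0,1/2}$-norm at most $C$. If $d=1$, its $C^{1,1/2}$-norm is at most $C$.*

*Proof.* Scaling gives $|F|_{H^\tau(\mathbb R^d)}\le C$. By (3) and the cone condition, $|F|\le1$ on a ball of radius $c$ inside $B(0,1)$. The claim follows from (5) and the Sobolev embedding. ∎

The next estimate replaces the separation argument that is used for $\lambda=0$ in [2, 15].

**Proposition 2.** *There is $c_0\in(0,1]$ such that, for $0<s<t\le\infty$ and every set $B$ of diameter at most $c_0s$,*
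$$\#\{j\ge0:\ s\le\rho_j\le t,\ x_{j+1}\in B\}\le1+4\lambda\,(s^{-2\nu}-t^{-2\nu}).$$

*Proof.* Let $i<j$ be two of these indices and put $u:=G_j(\cdot,x_{j+1})/g_j$. Then $u(x_{j+1})=1$ and $\|u\|_j^2=1/g_j$. Proposition 1, applied to $\sqrt{g_j}\,u$, gives $u\ge1/2$ on $B$ if $c_0$ is small. By (3) we have $\|u\|_i^2\ge1/g_i$. Hence
$$\frac1\lambda\sum_{l=i}^{j-1}u(x_{l+1})^2=\|u\|_j^2-\|u\|_i^2\le s^{-2\nu}-t^{-2\nu}.$$
Each of the counted indices in $[i,j)$ contributes at least $1/(4\lambda)$ to the left hand side. ∎

In particular $\rho_j\to0$. For $t>0$ we define
$$\mu^t:=\lambda^{-1}\sum_{j:\ \rho_j\ge t}\delta_{x_{j+1}}.$$
This is $\mu_n$ for the first $n$ with $\rho_n<t$. A covering argument gives
$$\mu^t(B(x,R))\le C(R/t)^d\,t^{-2\nu}\qquad\text{for }x\in\mathbb R^d,\ R\ge t,\ t^{2\nu}\le\lambda.\tag{6}$$
Estimates in the opposite direction come from bumps, as in [2].

**Proposition 3.** *The following hold.*

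*i) There is a constant $T_0$ such that the bump $\psi$ of any ball of radius $T_0\rho_j$ contained in $\Omega$ satisfies $\|\psi\|^2\le1/(2g_j)\le\int\psi^2d\mu_j$.*

*ii) For all $n\ge1$ we have $\rho_n\asymp r_n$ and*
$$c\,h_n^\nu\le\|P_n\|_{L_\infty(\Omega)}\le\|P_n^\lambda\|_{L_\infty(\Omega)}\le\sqrt{g_n}=\rho_n^\nu.\tag{7}$$

*Proof.* We have $\|\psi\|^2\le CT_0^{-2\nu}/g_j$, while $\|\psi\|_j^2\ge1/g_j$ by (3). A large $T_0$ gives i).

A bump of radius $h_n$, centered at a point of $\Omega$ farthest from $X_n$, vanishes on $X_n$. This gives the first inequality in (7), and the others follow from (2). So (7) holds for arbitrary points.

Covering $\Omega$ and applying Proposition 2 with $s=\rho_n$ gives $n\le C\rho_n^{-d}(1+\lambda\rho_n^{-2\nu})$, hence $\rho_n\le Cr_n$. Conversely, (7) gives $\rho_n\ge ch_n\ge cn^{-1/d}$. If $\rho_n$ is below a small constant, $\Omega$ contains $c\rho_n^{-d}$ disjoint balls of radius $T_0\rho_n$. Then i) yields $n/\lambda\ge c\rho_n^{-2\tau}$. For larger $\rho_n$ this inequality follows from $\lambda\le\lambda_0$. ∎

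It remains to prove that $h_n\ge c\rho_n$. Counting cannot give this. Once $g_n$ is much smaller than $\lambda$, a typical ball of radius $\rho_n$ contains about $\lambda/g_n$ points.

## 3 The power function at the boundary

We begin on the real line. Let $k$ be the Gaussian $e^{-y^2}$ or one of the functions
$$k_{\xi,\tau}(y):=\frac1{2\pi}\int_{\mathbb R}e^{i\omega y}(\xi^2+\omega^2)^{-\tau}d\omega,\qquad\xi>0,\quad\tau\in\{2,3,\dots\}.$$
For tuples $Y,Z$ of equal length we write $k\binom YZ:=\det[k(y_i-z_j)]$. These functions are Pólya frequency functions [10], so $k\binom YZ\ge0$ whenever $Y$ and $Z$ are increasing.

They are also even, positive and $C^2$, with $k''(0)<0$ and $k'<0$ on $(0,\infty)$. For $k_{\xi,\tau}$ the last property follows from $k_{\xi,\tau}'(y)=-y\,k_{\xi,\tau-1}(y)/(2\tau-2)$, where $k_{\xi,1}(y)=e^{-\xi|y|}/(2\xi)$. Define
$$\vartheta(T):=\inf_{0<z\le T}\frac{-k'(z)k(z)}{k(0)^2-k(z)^2}.$$
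The quotient is positive and behaves like $1/z$ as $z\to0$. Therefore $\vartheta(T)\ge c_{k,b}/T$ for $0<T\le b$.

**Proposition 4.** *Consider the kernel $k(x-y)$ and a finitely supported positive measure $m$ on $[0,\infty)$, and let $w:=G_m(\cdot,0)$. For every $T>0$ and every nonzero $\psi$ in the native space with $\psi(0)=0$,*
$$-\frac{w'(0)}{w(0)}\ \ge\ \vartheta(T)\,\frac{\int_{[0,T]}\psi^2dm}{\|\psi\|^2+\int\psi^2dm}.\tag{8}$$

*Proof.* An atom at $0$ only multiplies $w$ by a positive constant, so we assume that there is none.

We first treat exact interpolation. For a finite set $S\subset(0,\infty)$, listed in increasing order, put
$$k_S(y,z):=k\binom{y,S}{z,S}\Big/k\binom SS,\qquad\kappa(S):=\frac{\partial_yk_S(y,0)|_{y=0}}{k_S(0,0)}.$$
Here $k_S$ is the reproducing kernel of the functions that vanish on $S$. Let $S':=S\cup\{z\}$ with $z>0$, $z\notin S$. The rank one update from $k_S$ to $k_{S'}$ and Sylvester's determinant identity give
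$$\begin{aligned}k_{S'}(y,0)k_S(0,0)-k_S(y,0)k_{S'}(0,0)&=\frac{k_S(z,0)}{k_S(z,z)}\big(k_S(y,0)k_S(0,z)-k_S(y,z)k_S(0,0)\big)\\&=\frac{k\binom{z,S}{0,S}\,k\binom{y,0,S}{0,z,S}}{k_S(z,z)\,\big(k\binom SS\big)^2}.\end{aligned}$$
Let $y<0$. In both determinants of the numerator, moving $z$ to its place in $S$ makes all tuples increasing, and this takes the same number of transpositions. So the expression is nonnegative for $y<0$. It vanishes at $y=0$, hence $\kappa(S')\le\kappa(S)$.

Now $\kappa(\emptyset)=0$ and $\kappa(\{z\})=k'(z)k(z)/(k(0)^2-k(z)^2)$. It follows that $\kappa(S)\le0$ for all $S$, and that $\kappa(S)\le-\vartheta(T)$ if $S$ meets $(0,T]$.

Next, write (1) as a quotient of determinants and expand in the diagonal entries $1/m_i$. This shows that $w(y)$ is a positive multiple of
$$\sum_{S\subset\operatorname{supp}m}m_S\,k\binom{y,S}{0,S},\qquad m_S:=\prod_{z\in S}m(\{z\}).$$
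Thus $w'(0)/w(0)$ is the average of the $\kappa(S)$ with the positive weights $m_Sk\binom{0,S}{0,S}$. Let $\Sigma(m)$ be the sum of these weights and let $\tilde m$ be the restriction of $m$ to $(T,\infty)$. Then
$$-w'(0)/w(0)\ge\vartheta(T)\big(1-\Sigma(\tilde m)/\Sigma(m)\big).$$

On the subspace $\{f:f(0)=0\}$, let $\mathcal T_m$ be the operator of the form $\int f^2dm$. Expansion in principal minors gives $\Sigma(m)=k(0)\det(I+\mathcal T_m)$. So $\Sigma(m)/\Sigma(\tilde m)$ is the product of the eigenvalues of $I+\mathcal T_m$ relative to $I+\mathcal T_{\tilde m}$. All of them are at least $1$, and the largest is at least $\|\psi\|_m^2/\|\psi\|_{\tilde m}^2$. This proves (8). ∎

### 3.1 The case of an interval

By Proposition 4, $V_j$ has a definite slope at an endpoint. Hence it has no critical point nearby.

**Proposition 5.** *Let $\Omega=[0,b]$. There is $c>0$ such that every greedy sequence has the following property.*

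*i) Under Assumption M, $x_{j+1}\notin(0,c\rho_j)$ whenever $\rho_j\le c$.*

*ii) For $K(x,y)=e^{-(x-y)^2}$, $x_{j+1}\notin\big(0,c\log^{-2}(1/g_j)\big)$ whenever $g_j\le\min(\lambda,c)$.*

*Proof.* Write $g=g_j$, $V=V_j$ and $w=G_j(\cdot,0)$. Suppose that $\rho\le b$ and $s\in\{1/2,1\}$ are such that, for $\|f\|_j\le1$ and $0\le x\le\rho$,
$$|f(x)|+\rho|f'(x)|\le C\sqrt g,\qquad|f(x)-f(0)|+\rho|f'(x)-f'(0)|\le C\sqrt g\,(x/\rho)^s.\tag{9}$$
With respect to $\|\cdot\|_j$, the number $V(x)$ is the squared norm of the functional $f\mapsto f(x)$, and $V'(x)$ is twice its inner product with $f\mapsto f'(x)$. So (9) implies
$$|V(x)-V(0)|+\rho|V'(x)-V'(0)|\le Cg\,(x/\rho)^s.$$
Assume that $x=x_{j+1}\in(0,c\rho)$ with $c$ small. Then $V(x)=g$, $V'(x)=0$ and $V(0)\ge g/2$. Since $V(0)=w(0)$ and $V'(0)=2w'(0)$, we obtain
$$-w'(0)/w(0)\le C\rho^{-1}(x_{j+1}/\rho)^s.\tag{10}$$

i) By Proposition 1, (9) holds with $\rho=\rho_j$ and $s=1/2$. We apply (8) with $T=2T_0\rho_j$ and the bump of the interval $(0,T)$. By Proposition 3 i), the left hand side of (10) is at least $\vartheta(T)/2\ge c/\rho_j$. So $x_{j+1}/\rho_j$ is bounded below.

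ii) The native space consists of the functions $f(y)=e^{-y^2}\sum_{i\ge0}a_iy^i$ with $\|f\|^2=\sum_ia_i^2\,i!/2^i<\infty$ [12]. Put $L:=\log(1/g)$ and $N:=L/\log L$. Both are large when $g$ is small.

Let $\|f\|_j\le1$. Then $|a_i|\le(2^i/i!)^{1/2}$, so the part of the series with $i>2N$ has $C^2(\Omega)$-norm at most $e^{-(1-o(1))L}\le\sqrt g$. By (3), the remaining polynomial is bounded by $C\sqrt g$ on $\Omega$. Markov's inequality gives $|f^{(i)}|\le CN^{2i}\sqrt g$ on $\Omega$ for $i=0,1,2$. Hence (9) holds with $\rho=N^{-2}$ and $s=1$.

This bound also lets us count points. If $0<g_*\le1/2$, $g_i\ge g_*$ and $\|f\|_i\le1$, then $|f'|\le C\log^2(1/g_*)\sqrt{g_i}$ on $\Omega$. When $g_i$ is not small, this follows simply from $|f'|\le C\|f\|$. The proof of Proposition 2 now shows, for every interval $I$ of length at most $c\log^{-2}(1/g_*)$, that
$$\#\{i:\ g_i\ge g_*,\ x_{i+1}\in I\}\le1+4\lambda/g_*.\tag{11}$$
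Taking $g_*=g\le\lambda$ gives $\mu_j(\Omega)\le CL^2/g$.

Let $T:=(a\log N/N)^2$ with a large constant $a$. Let $p$ be the Chebyshev polynomial of degree $\lfloor N/2\rfloor$ on $[T,b]$, with maximum $1$ there, and put $\psi(y):=ye^{-y^2}p(y)$. The coefficients of $p$ are at most $C^N$ in absolute value, so $\|\psi\|^2\le e^{(1/2+o(1))L}\le1/g$. Moreover, $|\psi|\le1$ on $[T,b]$ and $|\psi(T/2)|\ge cTe^{cN\sqrt T}\ge N^2$. Using (3) for the second estimate, we get
$$\|\psi\|^2+\int_{(T,b]}\psi^2d\mu_j\le CL^2/g,\qquad\|\psi\|_j^2\ge N^4/g.$$
So the fraction in (8) is at least $1/2$, and (10) gives $c/T\le CN^4x_{j+1}$. Therefore $x_{j+1}\ge c(N\log N)^{-2}\ge cL^{-2}$. ∎

### 3.2 The case of a half space

Now let $d\ge2$ and write $y=(y',y_d)$. If the measure is invariant along the boundary, a partial Fourier transform brings us back to the line.

**Proposition 6.** *Let $m$ be a positive Borel measure on $[0,\infty)$ with infinite support and $\sup_tm([t,t+1])<\infty$. Put $\sigma:=dy'\otimes m$. Let $u\in C^1(\mathbb R^d)\cap H^\tau_{\rm loc}(\mathbb R^d)$ satisfy*
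$$(-\Delta)^\tau u+u\sigma=\delta_0,\qquad|u|_{H^\tau(\mathbb R^d)}^2+\int u^2d\sigma<\infty.$$
*Then $\partial_du(0)<0$.*

*Proof.* For $\xi>0$ consider the equation
$$(\xi^2-\partial^2)^\tau w+wm=\delta_0\quad\text{on }\mathbb R.\tag{12}$$
Its bilinear form is bounded and coercive on $H^\tau(\mathbb R)$. So it has a unique solution $w$ in this space, and $w(0)>0$. We claim that $w'(0)<0$.

Restrict $m$ to $[0,i)$ and move the mass of each interval $[l/i,(l+1)/i)$ to its left endpoint. The resulting finitely supported measures converge vaguely to $m$ as $i\to\infty$. The corresponding solutions of (12) are the functions of Proposition 4 for $k=k_{\xi,\tau}$, and they are bounded in $H^\tau(\mathbb R)$. A subsequence converges weakly and in $C^1_{\rm loc}$, and its limit is $w$ by uniqueness. Choose $T$ and $\psi\in C_c^\infty((0,T))$ with $\int\psi^2dm>0$. Then (8) passes to the limit and proves the claim.

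We turn to $u$. For large $T$, the interval $I:=(-T,T)$ contains at least $\tau$ points of $\operatorname{supp}m$. The Bramble–Hilbert lemma then gives
$$\|f\|_{H^\tau(I)}^2\le C_{T,m}\Big(|f|_{H^\tau(I)}^2+\int_If^2dm\Big).$$
Applied on vertical lines, this shows that $u\in L_2(\mathbb R^{d-1};H^\tau(I))$ for all such $I$. So the Fourier transform $w_\zeta(y_d)$ of $u$ in $y'$ is defined for almost every $\zeta\in\mathbb R^{d-1}$.

Since $|u|_{H^\tau(\mathbb R^d)}<\infty$, both $|\zeta|^\tau w_\zeta$ and $w_\zeta^{(\tau)}$ lie in $L_2(\mathbb R)$ for almost every $\zeta$. Hence $w_\zeta\in H^\tau(\mathbb R)$. Test the equation of $u$ with $\varphi(y')\chi(y_d)$, where $\varphi$ is a Schwartz function and $\chi$ runs through a countable dense set of test functions. By Plancherel's theorem, almost every $w_\zeta$ solves (12) with $\xi=|\zeta|$. Therefore $w_\zeta'(0)<0$.

The function $\partial_du(\cdot,0)$ is continuous, lies in $L_2$, and has the Fourier transform $\zeta\mapsto w_\zeta'(0)$. Gaussian summation and monotone convergence give
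$$\partial_du(0)=\lim_{s\downarrow0}\,(2\pi)^{1-d}\int e^{-s|\zeta|^2}w_\zeta'(0)\,d\zeta<0.\qquad∎$$

## 4 Holes and convergence rates

To apply Proposition 6 for $d\ge2$, we straighten a smooth piece of the boundary. After a rigid motion, there are $\gamma\in C_c^\infty(\mathbb R^{d-1})$ and $R_0\in(0,1]$ such that the diffeomorphism $\Theta(x):=(x',x_d-\gamma(x'))$ has this property: if $|\Theta(x)|<2R_0$, then $x\in\Omega$ exactly when $\Theta(x)_d\ge0$. We identify $z\in\mathbb R^{d-1}$ with $(z,0)$ and write
$$\bar z:=\Theta^{-1}(z),\qquad\psi_{z,t}(x):=\psi\big((\Theta(x)-z)/t\big).$$

Fix a countable subset of $C_c^\infty(\mathbb R^d)$ that separates Radon measures. Let $(\psi^q,e^q)$, $q\in\mathbb N$, enumerate all pairs consisting of one of its elements and a rational vector of $\mathbb R^{d-1}$ of length at most $1$. We measure the lack of tangential invariance, at the place $\bar z$ and the scale $t$, by
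$$a_q(z,t):=t^{2\nu}\int\big(\psi^q_{z+te^q,t}-\psi^q_{z-te^q,t}\big)\,d\mu^t.$$
Where these numbers are small, the algorithm avoids the interior points near the boundary.

**Proposition 7.** *There is $M\in\mathbb N$, depending only on $\Omega$ and $\tau$, such that the following holds for every greedy sequence. Suppose that*
$$|z|\le R_0,\qquad0<t\le1/M,\qquad t^{2\nu}\le\lambda/M,\qquad|a_q(z,t)|\le1/M\ \text{ for }q\le M.$$
*Then $x_{j+1}\notin\operatorname{int}\Omega\cap B(\bar z,t/M)$ for all $j$ with $t\le\rho_j\le(1+1/M)t$.*

*Proof.* Otherwise there is a counterexample for each $M$, with its own $\lambda$, greedy sequence, $z$, $t$ and $j$. We let $M\to\infty$ and pass to subsequences freely. In particular we assume that $z$ converges.

Put $x:=x_{j+1}$. Let $\Omega_M$ and $\sigma_M$ be the images of $\Omega$ and $t^{2\nu}\mu_j$ under $x+ty\mapsto y$. The maps $y\mapsto(\Theta(x+ty)-z)/t$ are uniformly bi-Lipschitz and converge locally uniformly to an invertible linear map $\Lambda$. So $\Omega_M$ converges locally to the half space $\mathbb H:=\{y:(\Lambda y)_d\ge0\}$.

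*The limit measure.* Since $\mu_j\le\mu^t$, estimate (6) gives $\sigma_M(B(y,1))\le C$ for all $y$. Hence $\sigma_M$ converges vaguely to a measure $\sigma$ on $\mathbb H$ with the same bound. By Proposition 3 i), $\sigma$ has positive mass in every closed ball of radius $2T_0$ in the interior of $\mathbb H$.

The points of $\mu^t-\mu_j$ are selected at steps $i$ with $t\le\rho_i\le(1+1/M)t$. By Proposition 2, the measure $t^{2\nu}(\mu^t-\mu_j)$ has mass at most $C/M$ in any ball of radius $t$. Therefore $a_q(z,t)\to0$ implies
$$\int\big(\psi^q(\Lambda y-e^q)-\psi^q(\Lambda y+e^q)\big)\,d\sigma(y)=0\qquad\text{for all }q.$$
The translations that preserve $\sigma$ form a closed group, so they include all translations parallel to $\partial\mathbb H$. After a rotation, $\sigma=dy'\otimes m$ with $m$ as in Proposition 6.

*The limit function.* Let $u_M(y):=t^{-2\nu}G_j(x+ty,x)$. This function is $C^1$ because $2\tau>d+1$. The reproducing property gives
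$$(t^2-\Delta)^\tau u_M+u_M\sigma_M=\delta_0,\qquad c\,|u_M|^2_{H^\tau(\mathbb R^d)}+\int u_M^2d\sigma_M\le u_M(0)=(\rho_j/t)^{2\nu}\le C.$$
By (3) we have $|u_M|\le u_M(0)$ on $\Omega_M$. Since $0$ is an interior point of $\Omega_M$, it follows that $\nabla u_M(0)=0$. By (5), the $u_M$ are bounded in $H^\tau_{\rm loc}$, and so they are locally uniformly bounded.

To obtain compactness in $C^1$, we show by induction on $s=0,\dots,2\tau$ that
$$|\widehat{\chi u_M}(\omega)|\le C_\chi(1+|\omega|)^{-s}\qquad\text{for every }\chi\in C_c^\infty(\mathbb R^d).$$
The case $s=0$ is clear. Leibniz' rule gives
$$(-\Delta)^\tau(\chi u_M)=\chi\,(\delta_0-u_M\sigma_M)+\sum_{|\beta|<2\tau}D^\beta(\chi_\beta u_M),$$
where the $\chi_\beta$ are polynomials in $t$ with fixed coefficients in $C_c^\infty$. The first term is a measure of bounded total variation. Taking Fourier transforms thus gives the step from $s$ to $s+1$ for $s<2\tau$. Since $2\tau\ge d+2$, the $u_M$ are bounded in $C^{1,1/2}_{\rm loc}$.

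Consequently $u_M$ converges in $C^1_{\rm loc}$, and weakly in $H^\tau_{\rm loc}$, to a function $u$. The equation and the energy bound pass to the limit, so $u$ satisfies the hypotheses of Proposition 6. But $\nabla u(0)=0$, a contradiction. ∎

The hypothesis on the $a_q$ holds at most places of a boundary patch. The proof uses different tools from the rest of the paper, and we give it in Appendix A.

**Proposition 8.** *There are constants $c_1\in(0,1]$, $C_q>0$ and $\varepsilon_q\in(0,1/2]$, $q\in\mathbb N$, with the following property. Let $\ell:=c_1\lambda^{1/(2\nu)}$. For every greedy sequence there is a ball $\Gamma\subset\{z\in\mathbb R^{d-1}:|z|\le R_0\}$ of radius $\ell$ such that*
$$\int_\Gamma a_q(z,\varepsilon\ell)^2\,dz\le C_q\,\ell^{d-1}\,\varepsilon\log(1/\varepsilon)\qquad\text{for all }q\in\mathbb N,\ 0<\varepsilon\le\varepsilon_q.$$

### 4.1 Lower bounds for $P$-greedy selection

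The bound of Proposition 8 is summable over geometrically decreasing scales. This gives one boundary point at which a hole persists at all times.

**Theorem 9.** *Under Assumption M, every greedy sequence satisfies, for all $n\ge1$,*
$$h_n\asymp n^{-1/d}+\Big(\frac\lambda n\Big)^{\frac1{2\tau}},$$
$$\|P_n\|_{L_\infty(\Omega)}\asymp\|P_n^\lambda\|_{L_\infty(\Omega)}\asymp\sqrt{g_n}\asymp n^{-\frac\tau d+\frac12}+\Big(\frac\lambda n\Big)^{\frac12-\frac d{4\tau}}.$$
*The constants depend only on $\Omega$, $\tau$ and $\lambda_0$.*

*Proof.* By Proposition 3 it suffices to prove $h_n\ge c\rho_n$. We first find a constant $\delta\in(0,c_0/2]$ and a point $\bar z\in\partial\Omega$, which may depend on the sequence, such that
$$x_{j+1}\notin\operatorname{int}\Omega\cap B(\bar z,\delta\rho_j)\qquad\text{whenever }g_j\le\delta\lambda.\tag{13}$$
For $d=1$ this follows from Proposition 5 i) and $\lambda\le\lambda_0$.

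Let $d\ge2$, and take $M$, $\ell$ and $\Gamma$ from Propositions 7 and 8. For $0<\eta\le\min(1/M,\varepsilon_1,\dots,\varepsilon_M)$ put $\eta_i:=\eta(1+1/M)^{-i}$ and $t_i:=\eta_i\ell$, $i\ge1$. Consider the set of $z\in\Gamma$ such that $|a_q(z,t_i)|>1/M$ for some $q\le M$ and some $i$. By Chebyshev's inequality, its measure is at most
$$M^2\ell^{d-1}\sum_{q\le M}C_q\sum_{i\ge1}\eta_i\log(1/\eta_i).$$
We fix the constant $\eta$ so small that this is less than the measure of $\Gamma$, and we choose $z\in\Gamma$ outside this set. Proposition 7 then applies to $z$ and every $t_i$. Each $\rho_j\le\eta\ell$ lies in some interval $[t_i,(1+1/M)t_i]$, and then $t_i\ge\rho_j/2$. This proves (13) for a small $\delta$.

Now fix $n$ and let $U:=\operatorname{int}\Omega\cap B(\bar z,\delta\rho_n)$. If $j<n$ and $x_{j+1}\in U$, then (13) shows that
$$\rho_j\ge s:=\max\big(\rho_n,(\delta\lambda)^{1/(2\nu)}\big).$$
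Since $\operatorname{diam}U\le c_0s$, Proposition 2 bounds the number of these indices by $1+4/\delta$. By the cone condition, $U$ contains more than $1+4/\delta$ disjoint balls of radius $c\rho_n$. One of them contains no point of $X_n$, so $h_n\ge c\rho_n$. ∎

The holes limit every method that uses these points. Define
$$e_p(X_n):=\inf_{\mathcal S}\ \sup_{\|f\|\le1}\big\|f-\mathcal S(f(x_1),\dots,f(x_n))\big\|_{L_p(\Omega)},$$
where the infimum is over all maps $\mathcal S:\mathbb R^n\to L_p(\Omega)$.

**Corollary 10.** *Under Assumption M, every greedy sequence satisfies $e_p(X_n)\asymp r_n^{\nu+d/p}$ for $2\le p\le\infty$, with constants that may also depend on $p$. In particular,*
$$e_2(X_n)\asymp n^{-\tau/d}+\sqrt{\lambda/n}.$$

*Proof.* Let $\psi$ be the bump used in the proof of (7). The functions $\pm\psi/\|\psi\|$ have the same data, so $e_p(X_n)\ge\|\psi\|_{L_p(\Omega)}/\|\psi\|\ge ch_n^{\nu+d/p}$.

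For the upper bound we use exact interpolation. If $h_n$ is below a constant, the sampling inequality of [7] gives $\|v\|_{L_p(\Omega)}\le C_ph_n^{\nu+d/p}|v|_{H^\tau(\Omega)}$ for all $v$ that vanish on $X_n$. For larger $h_n$ the Sobolev embedding suffices. Theorem 9 concludes the proof. ∎

So $\sqrt\lambda$ in (4) can be replaced by $(\lambda/n)^{1/2-d/(4\tau)}$, and the resulting order is the best possible for these points. For fixed $\lambda$, however small, the best $L_2$ rate is $n^{-1/2}$ for every admissible $\tau$. Quasi-uniform points give $n^{-\tau/d}$. As an example, take the Matérn kernel with $\nu=5/2$ on an interval. The fill distance has order $n^{-1/6}$ instead of $n^{-1}$, and the best uniform error has order $n^{-5/12}$ instead of $n^{-5/2}$.

For the Gaussian kernel on an interval the holes shrink more slowly than any power of $n$.

**Theorem 11.** *Let $K(x,y)=e^{-(x-y)^2}$, $\Omega=[0,b]$ and $0<\lambda\le\lambda_0$. There is $c>0$, depending only on $b$ and $\lambda_0$, such that every greedy sequence satisfies*
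$$h_n\ge c\log^{-2}(2+n/\lambda),\qquad n\ge1.$$

*Proof.* Taking $f=K(\cdot,x)$ in (3) gives $g_j\ge1/(1+n/\lambda)$ for $j\le n$. Let $g_*:=\min(\lambda,c,1/2)$ with $c$ from Proposition 5. Let $I:=(0,c'\log^{-2}(2+n/\lambda))\subset\Omega$ with a small constant $c'$. By Proposition 5 ii), the points of $X_n$ in $I$ come from steps with $g_j>g_*$. Since $\log(1/g_*)\le C\log(2+n/\lambda)$, estimate (11) bounds their number by $1+4\lambda/g_*\le C$. So $I$ has a subinterval of comparable length without points. ∎

**Remark 12.** In practice the algorithm of [9] selects distinct points from a finite set $\Omega_h\subset\Omega$. Fix $n$ and $\lambda$, and let the fill distance of $\Omega_h$ tend to zero. For $j<n$, the sets $\Omega_h\setminus X_j$ become dense, and $V_j\in C(\Omega)$ depends continuously on $x_1,\dots,x_j$. So every accumulation point of the selected $n$-tuples is the beginning of a greedy sequence.

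Both $h_n$ and $g_n$ are continuous in the points, and (7) holds for all point sets. Hence Theorems 9 and 11 and Corollary 10 hold for all sufficiently fine $\Omega_h$, with constants still independent of $n$ and $\lambda$. The required fineness depends on $n$ and $\lambda$, and we do not quantify it.

**Remark 13.** The proof of Theorem 9 uses the exact form of the Matérn kernel, whereas (4) needs only the decay of $\hat\Phi$. We do not treat Wendland kernels, non-integer $\tau$, or the exponential kernel $\nu=1/2$. For the Gaussian kernel we claim neither that Theorem 11 is sharp nor that it extends to $d\ge2$.

## Appendix A. Proof of Proposition 8

We shift the points slightly along the boundary, in two opposite directions, and average the two configurations. The greedy rule implies that averaging cannot increase the logarithm of the determinant by much. Strict concavity then forces the two configurations to be close. The use of two opposite, slowly varying shifts is borrowed from proofs of the Mermin–Wagner theorem [3]. The telescoping of determinants is standard, see e.g. [11].

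**The patch.** Let $\rho_*:=\lambda^{1/(2\nu)}$. We choose $c_1$ so small that $60\ell\le R_0$ and that $\Theta^{-1}(B(0,60\ell))$ has diameter at most $c_0\rho_*$. By Proposition 2, this set contains at most five points of the support of $\mu^*:=\mu^{\rho_*}$. The ball $B(0,60\ell)$ contains six disjoint balls of radius $4\ell$ with centers in $\mathbb R^{d-1}$. For one of these centers $z_0$, the set $W:=\Theta^{-1}(B(z_0,4\ell))$ therefore satisfies $\mu^*(W)=0$. We take $\Gamma:=\{z:|z-z_0|\le\ell\}$.

Fix $q$, write $\psi=\psi^q$ and $e=e^q$, and choose $R\ge1$ with $\operatorname{supp}\psi\subset B(0,R)$. Let $\varepsilon\le\varepsilon_q:=1/(R+1)$ and $t:=\varepsilon\ell$. Write $\mu^*=\mu_{n_0}$, $\mu^t=\mu_{n_1}$ and $\mu:=\mu^t-\mu^*$. Then $g_{n_0}<\lambda$, and $t\le\rho_j<\rho_*$ for $n_0\le j<n_1$.

**The shifts.** Fix $\chi\in C_c^\infty(B(0,4))$ with $\chi=1$ on $B(0,3)$. Let $\phi_s$ be the flow which, in the coordinates $y=\Theta(x)$, is generated by the field $\chi((y-z_0)/\ell)\,e$. It maps $\Omega$ onto $\Omega$, is the identity outside $W$, and moves points by at most $C|s|$.

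For a finitely supported measure $\sigma$, let $\mathcal T_\sigma$ be the operator on $\mathcal H$ of the form $\int f^2d\sigma$. Put
$$U_\pm f:=f\circ\phi_{\pm t},\qquad E:=I+\mathcal T_{\mu^*},\qquad\mathcal T:=\mathcal T_\mu.$$
For any operator $X$ we write $X_\pm:=U_\pm^*XU_\pm$ and $\bar X:=(X_++X_-)/2$. Then $\bar{\mathcal T}=\mathcal T_{\bar\mu}$, where $\bar\mu$ is the mean of the images of $\mu$ under $\phi_{\pm t}$. Both $\mu^*+\mu$ and $\mu^*+\bar\mu$ satisfy the bound (6).

For $X$ positive and invertible and $Y\ge0$ of finite rank, let $\mathcal D(X,Y):=\log\det(I+X^{-1}Y)$. Since $U_-=U_+^{-1}$, we have
$$\mathcal D(E,\mathcal T_\pm)=\mathcal D(E_\mp,\mathcal T).\tag{14}$$

**Step 1: the greedy rule.** We claim that
$$\mathcal D(\bar E,\bar{\mathcal T})\le\mathcal D(E,\mathcal T)+C\varepsilon^{2-d}\log(1/\varepsilon).\tag{15}$$
Adding $a\mathcal T_{\delta_x}$ to $Y$ increases $\mathcal D(X,Y)$ by
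$$\log\Big(1+a\sup_{f\ne0}\frac{f(x)^2}{((X+Y)f,f)}\Big).$$
We add the points $x_{j+1}$, $n_0\le j<n_1$, in their order. For $\mathcal D(E,\mathcal T)$, the increment at step $j$ is $\log(1+g_j/\lambda)$.

For $\mathcal D(\bar E,\bar{\mathcal T})$, the quadratic form before step $j$ is $\frac12(\|U_+f\|_j^2+\|U_-f\|_j^2)$. By (3), this is at least $\|f\|_{L_\infty(\Omega)}^2/g_j$. Step $j$ adds the mass $1/(2\lambda)$ at each of the points $\phi_{\pm t}(x_{j+1})\in\Omega$. If $x_{j+1}\notin W$, these points coincide and the increment is at most $\log(1+g_j/\lambda)$. Otherwise it is at most
$$2\log\Big(1+\frac{g_j}{2\lambda}\Big)\le\log\Big(1+\frac{g_j}\lambda\Big)+\frac{g_j^2}{4\lambda^2}.$$

To sum the last terms, we group the indices by $s\le\rho_j<2s$ with $s=2^{-i}\rho_*>t/2$. By Proposition 2, a group has at most $C(\rho_*/s)^{d+2\nu}$ indices with $x_{j+1}\in W$. Each of them contributes at most $C(s/\rho_*)^{4\nu}$. Since $\nu\ge1$ and $d\ge2$, the group contributes at most $C(\rho_*/s)^{d-2}\le C\varepsilon^{2-d}$. There are at most $C\log(1/\varepsilon)$ groups, which proves (15).

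**Step 2: the distortion of the norm.** In the variable $(x-\bar z_0)/\ell$, the map $\phi_{s\ell}$ is the flow at time $s$ of a field whose derivatives of each order are uniformly bounded. The chain rule and a change of variables therefore give, for $|s|\le1$,
$$\|f\circ\phi_{s\ell}\|^2-\|f\|^2=\sum_{|\alpha|,|\beta|\le\tau}\ell^{|\alpha|+|\beta|-2\tau}\int_Wc_{\alpha\beta}(s,x)\,D^\alpha f\,D^\beta f\,dx,$$
with $c_{\alpha\beta}(0,\cdot)=0$ and $|\partial_s^2c_{\alpha\beta}|\le C$. The terms of first order in $s$ cancel in the mean over $s=\pm\varepsilon$. Moreover, the flow fixes the support of $\mu^*$.

Let $W'\supset W$ be a ball of radius $C\ell$ centered at $\bar z_0$. By the rescaled form of (5),
$$((\bar E-E)f,f)\le C\varepsilon^2\Big(|f|_{H^\tau(W')}^2+\ell^{-2\tau}\|f\|_{L_2(W'\cap\Omega)}^2\Big).\tag{16}$$

**Step 3: a trace estimate.** Let $\sigma\in\{\mu,\bar\mu\}$ and $\mathcal R_\sigma:=E^{-1}-(E+\mathcal T_\sigma)^{-1}$. We claim that
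$$\operatorname{tr}\big((\bar E-E)\mathcal R_\sigma\big)\le C\varepsilon^{2-d}.\tag{17}$$
The operator $\mathcal R_\sigma$ is nonnegative and of finite rank, say $\mathcal R_\sigma=\sum_if_i\otimes f_i$. It satisfies
$$\mathcal R_\sigma\le E^{-1}\le I,\qquad\mathcal R_\sigma\le I-(I+\mathcal T_{\mu^*+\sigma})^{-1}\le\mathcal T_{\mu^*+\sigma}.$$
We show that the bracket in (16), summed over the $f_i$, is at most $C\varepsilon^{-d}$.

From $\mathcal R_\sigma\le E^{-1}$ we get $\sum_if_i^2\le V_{n_0}\le\lambda$ on $\Omega$. So the $L_2$ terms sum to at most $C\ell^{-2\nu}\lambda\le C$.

For the seminorms, let $\Pi$ be the Fourier projection onto $|\omega|\le1/t$. If $|\alpha|=\tau$, the functional $f\mapsto D^\alpha\Pi f(x)$ has squared norm at most $Ct^{-d}$ on $\mathcal H$. So $\mathcal R_\sigma\le I$ gives $\sum_i|\Pi f_i|^2_{H^\tau(W')}\le C\varepsilon^{-d}$.

For the high frequencies we use $\mathcal R_\sigma\le\mathcal T_{\mu^*+\sigma}$, Fubini's theorem and (6):
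$$\begin{aligned}\sum_i|(I-\Pi)f_i|_{H^\tau(W')}^2&\le\int|(I-\Pi)K(\cdot,y)|_{H^\tau(W')}^2\,d(\mu^*+\sigma)(y)\\&\le|(I-\Pi)\Phi|_{H^\tau(\mathbb R^d)}^2\ \sup_{v\in\mathbb R^d}(\mu^*+\sigma)(W'+v)\\&\le Ct^{2\nu}\cdot\varepsilon^{-d}t^{-2\nu}.\end{aligned}$$
This proves (17).

**Step 4: the concavity gap.** For every positive invertible $X$,
$$\mathcal D(X,\mathcal T_\sigma)\ge\mathcal D(E,\mathcal T_\sigma)-\operatorname{tr}\big((X-E)\mathcal R_\sigma\big).\tag{18}$$
To see this, put $X_s:=X+s\mathcal T_\sigma$ and $E_s:=E+s\mathcal T_\sigma$, and combine
$$\mathcal D(X,\mathcal T_\sigma)=\int_0^1\operatorname{tr}(\mathcal T_\sigma X_s^{-1})\,ds,\qquad X_s^{-1}\ge E_s^{-1}-E_s^{-1}(X-E)E_s^{-1},\qquad\int_0^1E_s^{-1}\mathcal T_\sigma E_s^{-1}ds=\mathcal R_\sigma.$$
We apply (18) with $(X,\sigma)=(\bar E,\bar\mu)$ and with $(X,\sigma)=(E_\mp,\mu)$. By (14) and (17),
$$\mathcal D(E,\bar{\mathcal T})\le\mathcal D(\bar E,\bar{\mathcal T})+C\varepsilon^{2-d},\qquad\tfrac12\sum_\pm\mathcal D(E,\mathcal T_\pm)\ge\mathcal D(E,\mathcal T)-C\varepsilon^{2-d}.$$

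Let $J:=E+\bar{\mathcal T}$ and $Z:=\frac12J^{-1/2}(\mathcal T_+-\mathcal T_-)J^{-1/2}$, so that $E+\mathcal T_\pm=J^{1/2}(I\pm Z)J^{1/2}$. The last two estimates and (15) bound the Hilbert–Schmidt norm of $Z$:
$$\|Z\|_{HS}^2\le-\log\det(I-Z^2)=2\mathcal D(E,\bar{\mathcal T})-\sum_\pm\mathcal D(E,\mathcal T_\pm)\le C\varepsilon^{2-d}\log(1/\varepsilon).\tag{19}$$

**Step 5: localization.** Choose $\varphi\in C_c^\infty(B(0,2R))$ with $\varphi=1$ on $B(0,R)$, and let $z\in\Gamma$. Since $(R+1)t\le\ell$, we have $U_\pm\psi_{z,t}=\psi_{z\mp te,t}$, and these functions are supported in $W$. As $\mu^*(W)=0$, it follows that
$$\big((\mathcal T_+-\mathcal T_-)\psi_{z,t},\varphi_{z,t}\big)=-t^{-2\nu}a_q(z,t).$$
By scaling and (6), $(Jf,f)\le C_qt^{-2\nu}$ for $f=\psi_{z,t}$ and for $f=\varphi_{z,t}$.

Let $\mathcal L$ be a translate of the lattice $4Rt\,\mathbb Z^{d-1}$. The functions $\psi_{z,t}$, $z\in\mathcal L\cap\Gamma$, have disjoint supports. Because $\tau$ is an integer, they are orthogonal for the inner product $(J\cdot,\cdot)$. The same holds for the $\varphi_{z,t}$. Applying $J^{1/2}$ and normalizing, we obtain two orthonormal systems in $\mathcal H$. Testing $Z$ on them gives
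$$\sum_{z\in\mathcal L\cap\Gamma}a_q(z,t)^2\le C_q\|Z\|_{HS}^2.$$
We integrate over the translates in one lattice cell and use (19):
$$\int_\Gamma a_q(z,t)^2dz\le C_q\,t^{d-1}\varepsilon^{2-d}\log(1/\varepsilon)=C_q\,\ell^{d-1}\varepsilon\log(1/\varepsilon).\qquad∎$$

## References

[1] M. Bånkestad, S. Jarl, and J. Sjölund. Boundary variance inflation causes acquisition bias in Gaussian processes. arXiv:2606.07561, 2026.

[2] S. De Marchi, R. Schaback, and H. Wendland. Near-optimal data-independent point locations for radial basis function interpolation. *Adv. Comput. Math.*, 23:317–330, 2005.

[3] J. Fröhlich and C. Pfister. On the absence of spontaneous symmetry breaking and of crystalline ordering in two-dimensional systems. *Comm. Math. Phys.*, 81:277–298, 1981.

[4] S. Iwazaki and S. Takeno. Improved regret analysis in Gaussian process bandits: optimality for noiseless reward, RKHS norm, and non-stationary variance. arXiv:2502.06363, 2025.

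[5] H. Kim, J. Hong, and K. Lee. Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187, 2026.

[6] A. Krause, A. Singh, and C. Guestrin. Near-optimal sensor placements in Gaussian processes: theory, efficient algorithms and empirical studies. *J. Mach. Learn. Res.*, 9:235–284, 2008.

[7] F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 74:743–763, 2005.

[8] G. Santin and B. Haasdonk. Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation. *Dolomites Res. Notes Approx.*, 10:68–78, 2017.

[9] G. Santin, D. Wittwar, and B. Haasdonk. Greedy regularized kernel interpolation. arXiv:1807.09575, 2018.

[10] I. J. Schoenberg. On Pólya frequency functions. I. The totally positive functions and their Laplace transforms. *J. Analyse Math.*, 1:331–374, 1951.

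[11] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In *Proc. ICML*, 2010.

[12] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 52:4635–4643, 2006.

[13] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. In *Proc. NeurIPS*, 2021.

[14] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[15] T. Wenzel, G. Santin, and B. Haasdonk. A novel class of stabilized greedy kernel approximation algorithms: convergence, stability and uniform point distribution. *J. Approx. Theory*, 262:105508, 2021.
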